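# A short proof of the universal Gaussian approximations under random censorship

Claude

*Autonomous unpublished manuscript*

S. Csörgő (1996) obtained consistency rates and Gaussian approximations for the cumulative hazard and product-limit processes, under arbitrary independent censoring and uniformly up to the order statistic $Z_{n-k_n,n}$. We give a short proof of both of his main theorems. One elementary exponential inequality replaces the $U$-statistic expansions and the weighted empirical process theory, and it yields the bounds in probability and the almost sure bounds together. As in the original, the Komlós–Major–Tusnády theorem for uncensored samples is taken as known, the Gaussian and product-limit statements assume a continuous lifetime distribution, and the almost sure statements assume $k_n\ge\log n$. The proof needs no monotonicity of $k_n/n$, and it improves the rates for the processes normalized by the estimated variance.

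## 1. Main results

Consider mutually independent lifetimes $X_1,X_2,\dots$ and censoring times $Y_1,Y_2,\dots$, with respective distribution functions $F$ and $G$. The data are $Z_j=X_j\wedge Y_j$ and $\delta_j=I\{X_j\le Y_j\}$ for $j\le n$, and $Z_{1,n}\le\dots\le Z_{n,n}$ are the ordered $Z_j$. With $(Z,\delta)$ a generic observation, put

$$H(x)=P\{Z\le x\},\qquad \tilde H(x)=P\{Z\le x,\ \delta=1\},\qquad r(x)=P\{Z\ge x\},$$

$$N(x)=\sum_{j=1}^n\delta_jI\{Z_j\le x\},\qquad R(x)=\sum_{j=1}^nI\{Z_j\ge x\}.$$

We work on the interval $J=\{x:r(x)>0\}$, which almost surely contains every $Z_j$, and write $\int^x$ for an integral over $(-\infty,x]$. The cumulative hazard, the variance function and their estimators are

$$\Lambda(x)=\int^x\frac{\mathrm d\tilde H}{r},\qquad d(x)=\int^x\frac{\mathrm d\Lambda}{r},\qquad \Lambda_n(x)=\int^x\frac{\mathrm dN}{R},\qquad d_n(x)=n\int^x\frac{\mathrm dN}{R^2}.$$

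Set $D=d/(1+d)$. If $F$ is continuous, then $\Lambda=-\log(1-F)$ on $J$, and almost surely no uncensored observation is tied with another observation. The Kaplan–Meier estimator and its two relative errors are then given by

$$1-\hat F_n(x)=\prod_{j\le n:\ Z_j\le x,\ \delta_j=1}\Big(1-\frac1{R(Z_j)}\Big),\qquad Q_n=\frac{\hat F_n-F}{1-F},\qquad \hat Q_n=\frac{\hat F_n-F}{1-\hat F_n}.$$

For integers $1\le k=k_n<n$, let

$$\|f\|=\sup_{x\le Z_{n-k,n}}|f(x)|.$$

A bound $\mathcal O_P(\cdot)$ is asserted for every such sequence $\{k_n\}$. A bound $\mathcal O(\cdot)$ is an almost sure bound with a nonrandom constant, asserted under the condition

$$k_n\ge\log n\quad\text{for all large }n.\tag{$*$}$$

On a fixed half-line, weak convergence of these estimators is due to Breslow and Crowley (1974), and strong approximations to Burke, Csörgő and Horváth (1981, 1988) and Major and Rejtő (1988). Stute (1994a, b) obtained linear representations up to $Z_{n-k_n,n}$, from which Csörgő (1996) derived the universal Gaussian approximations.

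Csörgő's proof splits the linearization error of $\Lambda_n$ into a degenerate $U$-statistic process and four further remainders, and then does the same for $d_n$. It uses Stute's maximal inequality, a reverse submartingale argument, theorems of Csáki (1977), Wellner (1978) and Mason (1985), inequalities of Gill (1980, 1983), and laws of the iterated logarithm for Gaussian sheets. Giné and Guillou (1999) used $U$-statistic methods to prove laws of the iterated logarithm up to large order statistics. Bladt and Henningsen (2026) also follow Stute's route in their treatment of conditional estimators. We know of no earlier proof of Csörgő's theorems that avoids it. We prove them in the following form.

**THEOREM 1.** *For arbitrary $F$ and $G$,*

$$\|\Lambda_n-\Lambda\|=\begin{cases}\mathcal O_P\big(k_n^{-1/2}\big),\\[2pt] \mathcal O\big(k_n^{-1/2}\sqrt{\log n}\big),\end{cases}\tag{1.1}$$

$$\|d_n-d\|=\begin{cases}\mathcal O_P\big(nk_n^{-3/2}\big),\\[2pt] \mathcal O\big(nk_n^{-3/2}\sqrt{\log n}\big).\end{cases}\tag{1.2}$$

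*Now let $F$ be continuous and $\nu\in\{1,2\}$. The observations can be defined on a probability space carrying standard Wiener processes $W_n$ and Brownian bridges $B_n$ such that, for $\zeta_n=\sqrt n\,(\Lambda_n-\Lambda)$,*

$$\|\zeta_n-W_n(d)\|=\mathcal O\Big(\frac{n^{1/2}\log^\nu n}{k_n}\Big),\tag{1.3}$$

$$\Big\|\frac{\zeta_n}{1+d_n}-B_n(D)\Big\|=\mathcal O\Big(\frac{n^{1/2}\log^\nu n}{k_n}\Big),\tag{1.4}$$

*and both bounds also hold with $\mathcal O_P$. For $\nu=2$ one has $W_n=W(\cdot,n)/\sqrt n$ and $B_n=K(\cdot,n)/\sqrt n$, where $W$ is a standard Wiener sheet and $K$ is a Kiefer sheet.*

**THEOREM 2.** *Let $F$ be continuous and $G$ arbitrary. Then $\|Q_n\|$ and $\|\hat Q_n\|$ obey both bounds in (1.1). With the same $W_n$ and $B_n$, both forms of (1.3) and (1.4) hold for $\zeta_n=\sqrt n\,Q_n$ and for $\zeta_n=\sqrt n\,\hat Q_n$.*

These statements contain all fifteen assertions of Csörgő's Theorems 1 and 2:

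| Formulas in Csörgő (1996) | Present statement |
|---|---|
| (1.1), (1.7), (1.8) | (1.1), for $\Lambda_n-\Lambda$, $Q_n$ and $\hat Q_n$ |
| (1.2) | (1.2) |
| (1.3), (1.9), (1.10) | (1.3) with $\nu=1$ |
| (1.4), (1.11) | (1.3) with $\nu=2$ |
| (1.5), (1.12), (1.13) | (1.4) with $\nu=1$ |
| (1.6), (1.14), (1.15) | (1.4) with $\nu=2$ |

His almost sure bounds have $k_{2n}$ in place of $k_n$, and they also assume that $k_n/n$ is asymptotically nonincreasing. That assumption gives $\limsup k_{2n}/k_n\le2$, so our bounds imply his. His versions of (1.4) carry an additional term of order at least $nk_n^{-3/2}$. We read the numerators in his Theorem 2 as $n^{1/2}\log n$ and $n^{1/2}\log^2n$, with the logarithms outside the root, in agreement with his Theorem 1, his proof and his discussion of optimality.

The proof rests on two observations. First, the estimation error, the linearization error and the main part of $d_n-d$ all have the form $\int g\,\mathrm d(\Lambda_n-\Lambda)$. Second, such integrals can be controlled by the *observed* variance $d_n/n$, which is at most $2/k$ up to $Z_{n-k,n}$ simply by counting ranks. The random endpoint therefore never has to be located. The ratio $R/(nr)$ needs no separate theory, because it is the uncensored case of the product-limit estimate.

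Several ingredients are borrowed. The martingale structure of $\Lambda_n-\Lambda$ goes back to Aalen (1978) and Gill (1980), and Gu and Lai (1990) used it for linear approximations in the tail. Csörgő (1996, Remark 5) notes that an exponential martingale inequality can handle his linear terms when $F$ is continuous. Exponential bounds in terms of observed squared jumps are a standard tool of self-normalization; see de la Peña, Klass and Lai (2004) and Fan, Grama and Liu (2015). Related exponentials of Nelson–Aalen integrals are used for testing by de Roos and Jacobs (2026). The comparison of $-\log(1-\hat F_n)$ with $\Lambda_n$ is Breslow and Crowley's. Our coupling of the linear term is a condensed form of that of Burke, Csörgő and Horváth, which Csörgő also uses; see Koning (1994) for related approximations.

Section 2 gives an application, Section 3 states two propositions, Section 4 contains the proofs, and Section 5 adds some remarks.

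## 2. An application

Let $F$ be continuous and $0<\alpha<1$, and let $y_\alpha$ be the upper $\alpha$-point of $\sup|B|$ for a Brownian bridge $B$. If $k_n/(n^{1/2}\log n)\to\infty$, then Theorem 2 gives $\|\sqrt n\,\hat Q_n/(1+d_n)\|\le\sup|B_n|+o_P(1)$. Since $\sup|B|$ has a continuous distribution, it follows for every $G$ that

$$\liminf_{n\to\infty}P\Big\{|\hat F_n-F|\le \frac{y_\alpha}{\sqrt n}(1-\hat F_n)(1+d_n)\ \text{ on }(-\infty,Z_{n-k_n,n}]\Big\}\ge1-\alpha.$$

This is a band of the Hall–Wellner (1980) type. Csörgő obtains it when $k_n/n^{2/3}\to\infty$. By a counterexample of Chen and Ying (1996), it cannot in general be extended to the last uncensored observation.

## 3. Basic propositions

Write $A=\Lambda_n-\Lambda$ and $\rho=R/(nr)$. The linear approximation to $A$ is

$$L(x)=\int^x\frac{\mathrm dN-R\,\mathrm d\Lambda}{nr}=\frac1n\sum_{j=1}^n\ell_x(Z_j,\delta_j),\qquad \ell_x(z,\delta)=\frac{\delta I\{z\le x\}}{r(z)}-d(z\wedge x).$$

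Where $R>0$ we have $\mathrm dL=\rho\,\mathrm dA$ and $n\rho/R^2=1/(rR)$. Hence, for $x\le Z_{n,n}$,

$$A(x)-L(x)=\int^x(1-\rho)\,\mathrm dA,\tag{3.1}$$

$$d_n(x)-d(x)=\int^x\frac{\mathrm dA}{r}+n\int^x(1-\rho)\frac{\mathrm dN}{R^2}.\tag{3.2}$$

Below, $u\lesssim v$ means $u\le C_\theta v$, where $C_\theta$ is a nonrandom constant depending only on the parameter $\theta$.

**PROPOSITION 1.** *Let $1\le k<n$, $\theta\ge1$ and $1\le t\le\theta k$, and put $\varepsilon=\sqrt{t/k}$. Outside an event of probability at most $8e^{-t}$,*

$$\|A\|+\|1-\rho\|\lesssim\varepsilon,\qquad \|A-L\|\lesssim\varepsilon^2,\qquad \|d_n-d\|\lesssim\frac{n\varepsilon}{k},\qquad \|1/r\|+\|d\|\lesssim\frac nk,$$

*and, if $F$ is continuous, $\|Q_n-A\|+\|\hat Q_n-A\|\lesssim\varepsilon^2$.*

**PROPOSITION 2.** *Let $F$ be continuous and $\nu\in\{1,2\}$. On a suitable probability space there are standard Wiener processes $W_n$ and random variables $\Delta_n=\mathcal O(n^{-1/2}\log^\nu n)$ such that, almost surely,*

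$$|\sqrt n\,L(x)-W_n(d(x))|\le\Delta_n\Big[\frac2{r(x)}+4d(x)\Big]\qquad\text{for all }n\text{ and all }x\in J.\tag{3.3}$$

*For $\nu=2$ one has $W_n=W(\cdot,n)/\sqrt n$ for a standard Wiener sheet $W$.*

## 4. Proofs

We use four known facts, none of which involves censoring.

**(a)** A nonnegative discrete-time supermartingale starting at $1$ ever exceeds $e^t$ with probability at most $e^{-t}$ [Ville (1939)].

**(b)** For $\nu\in\{1,2\}$ there is a probability space carrying independent uniform $(0,1)$ variables $U_1,U_2,\dots$ and Brownian bridges $\beta_n$ such that the empirical process $\alpha_n(s)=n^{-1/2}\sum_{j\le n}(I\{U_j\le s\}-s)$ satisfies

$$\Delta_n:=\sup_{0\le s\le1}|\alpha_n(s)-\beta_n(s)|=\mathcal O(n^{-1/2}\log^\nu n).$$

For $\nu=2$ one has $\beta_n=K_0(\cdot,n)/\sqrt n$ for a Kiefer sheet $K_0$. This is the theorem of Komlós, Major and Tusnády (1975); detailed proofs are in Bretagnolle and Massart (1989) and Castelle and Laurent-Bonvalot (1998).

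**(c)** Let $\xi$ and $\eta$ be random elements of Polish spaces, with $\xi$ distributed as $\Phi(\eta)$ for a measurable map $\Phi$. Then an extension of the probability space of $\xi$ carries a copy $\eta'$ of $\eta$ with $\xi=\Phi(\eta')$ almost surely [Kallenberg (2002), Corollary 6.11].

**(d)** If $W$ is a standard Wiener process, then $B(s)=(1-s)W(s/(1-s))$, with $B(1)=0$, is a Brownian bridge, and $P\{\sup|B|>y\}\le2e^{-2y^2}$ for $y>0$ [Doob (1949)].

Note that $x\le Z_{n-k,n}$ if and only if $R(x)>k$. At the $i$th largest observation we have $R\ge i$, whether or not there are ties. Therefore

$$\frac{\|d_n\|}{n}\le\sum_{i\ge1}\frac1{\max(i,k)^2}\le\frac2k.\tag{4.1}$$

We also use the inequality

$$u-u^2\le\log(1+u)\le u,\qquad |u|\le\tfrac12.\tag{4.2}$$

**LEMMA.** *Let $g(x)=\phi(R(x),r(x))$, where each $\phi(j,\cdot)$ is a nonrandom continuous function on $(0,1]$. Let $c,t>0$ and $0<\lambda\le k/2$ be constants. Outside an event of probability at most $2e^{-t}$, the inequality $\|g\|\le c$ implies*

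$$\Big|\int^xg\,\mathrm dA\Big|\le c\Big[\frac t\lambda+\frac{\lambda\,d_n(x)}n\Big]\qquad\text{for all }x\le Z_{n-k,n}.\tag{4.3}$$

**PROOF.** Let $\bar g$ be $g/c$ truncated to $[-1,1]$. Put $h=\lambda\bar g/R$ where $R>k$, and $h=0$ elsewhere. Then $|h|\le1/2$, and $h$ is left-continuous on $J$, as are $R$ and $r$. Define

$$S(x)=\int^x(h-h^2)\,\mathrm dN-\int^x\frac{hR}{r}\,\mathrm d\tilde H,\qquad x\in J.$$

If $\|g\|\le c$ and $x\le Z_{n-k,n}$, then

$$S(x)\ge\frac\lambda c\int^xg\,\mathrm dA-\frac{\lambda^2d_n(x)}n.$$

It therefore suffices to prove $P\{\sup_JS>t\}\le e^{-t}$, and to apply this to $g$ and to $-g$.

Fix an integer $m\ge1$, put $x_i=i/m$, and consider those $i$ for which $x_i\ge-m$ and $x_i\in J$. Let $\mathcal F_i$ be generated by the variables $Z_j\wedge x_i$ and $\delta_jI\{Z_j<x_i\}$, $j\le n$. Both $R_i=R(x_i)$ and $h_i=h(x_i)$ are $\mathcal F_i$-measurable. The number $N_i$ of uncensored observations in $[x_i,x_{i+1})$ is $\mathcal F_{i+1}$-measurable. Given $\mathcal F_i$, it is binomial with parameters $R_i$ and

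$$p_i=P\{x_i\le Z<x_{i+1},\ \delta=1\}/r(x_i).$$

By (4.2),

$$E\big[e^{(h_i-h_i^2)N_i}\mid\mathcal F_i\big]\le E\big[(1+h_i)^{N_i}\mid\mathcal F_i\big]=(1+h_ip_i)^{R_i}\le e^{h_iR_ip_i}.$$

So (a) gives $P\{\sup_JS_m>t\}\le e^{-t}$ for

$$S_m(x)=\sum_{i:\,-m\le x_i\le x}\big[(h_i-h_i^2)N_i-h_iR_ip_i\big].$$

Now $S_m(x)$ is obtained from $S(x)$ by evaluating the integrands at $u_m=\lfloor mu\rfloor/m$ instead of $u$, and integrating over $\{u:-m\le u_m\le x\}$. As $m\to\infty$, $u_m$ tends to $u$ from the left. The two integrands are left-continuous and bounded by $1$ and $n/r(x)$, respectively. By dominated convergence, $S_m(x)\to S(x)$ for every $x\in J$. Thus $\sup_JS>t$ implies $\sup_JS_m>t$ for all large $m$, and Fatou's lemma finishes the proof. $\square$

**PROOF OF PROPOSITION 1.** Take $\lambda=\frac12\sqrt{kt/\theta}\le k/2$. By (4.1), the lemma says that outside an event of probability at most $2e^{-t}$,

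$$\|g\|\le c\quad\text{implies}\quad\Big\|\int^{\,\cdot}g\,\mathrm dA\Big\|\le3\sqrt\theta\,c\,\varepsilon.\tag{4.4}$$

We apply this four times, using $\varepsilon\le\sqrt\theta$ throughout.

*Step 1: the estimators.* The choice $g=1$ gives $\|A\|\lesssim\varepsilon$. If $F$ is continuous, put $V=\log[(1-F)/(1-\hat F_n)]$. By (4.2) with $u=-1/R(Z_j)$, and by (4.1),

$$\|V-A\|=\|-\log(1-\hat F_n)-\Lambda_n\|\le\frac{\|d_n\|}n\le\frac2k\le2\varepsilon^2.$$

Hence $\|V\|\lesssim\varepsilon$. Since $Q_n=1-e^{-V}$ and $\hat Q_n=e^V-1$, Taylor's formula gives $\|Q_n-A\|+\|\hat Q_n-A\|\lesssim\varepsilon^2$.

*Step 2: the risk set.* Apply Step 1 to an uncensored uniform sample $U_1,\dots,U_n$. Its product-limit estimator is its empirical distribution function $\Gamma_n$, so the bound $\|Q_n\|\lesssim\varepsilon$ reads

$$\Big|1-\frac{1-\Gamma_n(s)}{1-s}\Big|\lesssim\varepsilon,\qquad 0\le s\le U_{n-k,n}.$$

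To find the law of $\|1-\rho\|$ we may take $Z_j=H^{-1}(U_j)$, where $H^{-1}$ is the quantile function. Then $x<Z_{n-k,n}$ implies $H(x)<U_{n-k,n}$, and $\rho$ is the left-continuous version of $(1-\Gamma_n(H))/(1-H)$. Thus, outside an event of probability at most $2e^{-t}$,

$$\|1-\rho\|\lesssim\varepsilon,\qquad\text{and so}\qquad\|1/r\|=\|n\rho/R\|\lesssim n/k.\tag{4.5}$$

These bounds are nonrandom and can serve as $c$ in (4.4).

*Step 3: linearization.* By (3.1), the choice $g=1-\rho$ gives $\|A-L\|\lesssim\varepsilon^2$.

*Step 4: the variance.* The choice $g=1/r$ shows that the first term in (3.2) has norm $\lesssim n\varepsilon/k$. The second has norm at most $\|1-\rho\|\,\|d_n\|\lesssim n\varepsilon/k$. Finally, $\|d\|\le\|d_n\|+\|d_n-d\|\lesssim n/k$. $\square$

**PROOF OF PROPOSITION 2.** We first compute the covariance of $\ell_x=\ell_x(Z,\delta)$. Both terms of $\ell_x$ have expectation $\Lambda(x)$, so $E\ell_x=0$. Since $d$ is continuous,

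$$d(Z\wedge x)^2=2\int^xI\{Z\ge u\}\,\frac{d(u)}{r(u)}\,\mathrm d\Lambda(u).$$

Expanding the square therefore gives

$$E\ell_x^2=d(x)-2\int^xd(u)\,\mathrm d\Lambda(u)+2\int^xd(u)\,\mathrm d\Lambda(u)=d(x).$$

For $x<y$, the centered variable $\ell_y-\ell_x$ vanishes on $\{Z\le x\}$, while $\ell_x$ is constant on $\{Z>x\}$. The two are thus orthogonal, and

$$E\ell_x\ell_y=d(x)\wedge d(y).\tag{4.6}$$

Next we encode an observation by one uniform variable. Let $p=P\{\delta=1\}$, and let $q_1$ and $q_0$ be the quantile functions of $Z$ given $\delta=1$ and $\delta=0$. Put

$$\psi(s)=\big(q_1(s/p),\,1\big)\ \text{ on }(0,p),\qquad \psi(s)=\big(q_0((s-p)/(1-p)),\,0\big)\ \text{ on }(p,1),$$

ignoring an empty interval. On the space in (b), the pairs $(Z_j,\delta_j)=\psi(U_j)$ have the required law.

Let $f_x=\ell_x\circ\psi$, with value $0$ at $0$, $p$ and $1$. The first term of $f_x$ rises from $0$ to at most $1/r(x)$ and then returns to $0$. The term subtracted from it does the same on each of the two intervals, with height at most $d(x)$. The total variation of $f_x$ is therefore at most $2/r(x)+4d(x)$.

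Let $T$ be the countable set consisting of the rationals in $J$ and the atoms of $H$. Almost surely, no $U_j$ is a discontinuity of any $f_x$ with $x\in T$. For such $x$, Riemann–Stieltjes integration by parts gives

$$\sqrt n\,L(x)=\int_0^1f_x\,\mathrm d\alpha_n=-\int_0^1\alpha_n\,\mathrm df_x.$$

Setting $\Xi_n(x)=-\int_0^1\beta_n\,\mathrm df_x$, we obtain

$$|\sqrt n\,L(x)-\Xi_n(x)|\le\Delta_n[2/r(x)+4d(x)],\qquad x\in T.$$

The process $\beta_n$ has the same covariance as $\alpha_n$. Hence the centered Gaussian process $\Xi_n$ has the covariance of $\sqrt n\,L$, namely (4.6). For $\nu=2$ this agreement holds jointly in $n$, so

$$E\big[\sqrt n\,\Xi_n(x)\cdot\sqrt m\,\Xi_m(y)\big]=(n\wedge m)\,(d(x)\wedge d(y)).$$

By (c), we may write $\Xi_n(x)=W_n(d(x))$ for all $n$ and all $x\in T$, with $W_n$ as in the statement. This proves (3.3) on $T$. At any other point of $J$ the function $r$ is continuous, and (3.3) follows by taking limits along rationals from the right. $\square$

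**PROOF OF THEOREMS 1 AND 2.** Proposition 1 already provides the finite-sample bounds for the consistency statements. For the approximations, let $F$ be continuous and work on the space of Proposition 2. Let $\zeta_n$ be any of $\sqrt n\,A$, $\sqrt n\,Q_n$ and $\sqrt n\,\hat Q_n$, and put $\gamma=\sqrt n\,\varepsilon^2=t\sqrt n/k$. Outside the exceptional event of Proposition 1, the two propositions give

$$\|\zeta_n-\sqrt n\,A\|\lesssim\gamma,\qquad \|\zeta_n-W_n(d)\|\lesssim\gamma+\frac{n\Delta_n}k.\tag{4.7}$$

Define $B_n$ from $W_n$ as in (d), so that $B_n(D)=W_n(d)/(1+d)$. For $\nu=2$ we have $B_n=K(\cdot,n)/\sqrt n$, where $K(s,u)=(1-s)W(s/(1-s),u)$ has the Kiefer covariance $(s\wedge s'-ss')(u\wedge u')$. By (d), $\sup|B_n|\le\sqrt t$ outside an event of probability at most $2e^{-t}$. One further application of the lemma will give

$$\Big\|\frac{\zeta_n}{1+d_n}-B_n(D)\Big\|\lesssim\gamma+\frac{n\Delta_n}k.\tag{4.8}$$

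Suppose first that $k\ge2\sqrt{nt}$. Use (4.3) with $g=1/r$ and $\lambda=\sqrt{nt}$. By (3.2), (4.5) and $\varepsilon\le\sqrt{nt}/k$, we get $|d_n-d|\lesssim(1+d_n)\sqrt{nt}/k$ up to $Z_{n-k,n}$. Then (4.8) follows from (4.7) and the identity

$$\frac{\zeta_n}{1+d_n}-B_n(D)=\frac{\zeta_n-W_n(d)}{1+d_n}+B_n(D)\,\frac{d-d_n}{1+d_n}.$$

Suppose instead that $k<2\sqrt{nt}$, so that $\sqrt t<2\gamma$. Use (4.3) with $g=1$ and $\lambda=k/2$ to get, on the same range,

$$\sqrt n\,|A|\le2\gamma+\sqrt t\,d_n\le2\gamma(1+d_n).$$

Now $\|\zeta_n/(1+d_n)\|$ and $\|B_n(D)\|$ are each $\lesssim\gamma$, and (4.8) follows again.

All the exceptional events together have probability at most $12e^{-t}$. It remains to choose $t$ in Proposition 1, (4.7) and (4.8), recalling that $\Delta_n=\mathcal O(n^{-1/2}\log^\nu n)$.

For the bounds in probability, fix any $t\ge1$ and take $\theta=t$. This is admissible for every $k_n\ge1$, and $12e^{-t}$ is arbitrarily small for large $t$.

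For the almost sure bounds, take $t=2\log n$ and $\theta=2$. This is admissible for large $n$ by $(*)$. The exceptional probabilities are at most $12n^{-2}$, so the Borel–Cantelli lemma applies. $\square$

## 5. Supplementary remarks

**REMARK 1.** The only deep result used is (b), on which Csörgő's proof also relies. Any proof needs a result of this strength. Indeed, for uncensored uniform data and $k_n=\lfloor n/4\rfloor$, Theorem 2 gives back (b) on $[0,1/2]$. Proposition 1, which contains all the nonlinear estimates, uses only (a).

**REMARK 2.** The almost sure statements for $\hat Q_n$ provide the strong versions of Csörgő's (1.8) and (1.10), which his Remark 6 leaves open. His Remark 3 suggests that discarding the weight $1+d_n$ is wasteful. The improvement in (1.4) comes from keeping this weight, which appears naturally in (4.3).

**REMARK 3.** Csörgő observes that (1.3) for $\Lambda_n$ extends to discontinuous $F$ if $d$ is replaced by $d_*(x)=\int^x(1-\Delta\Lambda)\,\mathrm d\Lambda/r$, where $\Delta\Lambda$ denotes the jump of $\Lambda$. The present proof gives this too. In the formula for $d(Z\wedge x)^2$, the factor $2d(u)$ becomes $2d(u)-\Delta\Lambda(u)/r(u)$. Then (4.6) holds with $d_*$, and the rest of the argument for (1.3) is unchanged.

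**REMARK 4.** We do not claim that the almost sure consistency rates are sharp. The argument applies the Borel–Cantelli lemma at every $n$, and it does not recover the iterated logarithm rates of Giné and Guillou (1999).

## References

AALEN, O. O. (1978). Nonparametric inference for a family of counting processes. *Ann. Statist.* **6** 701–726.

BLADT, M. and HENNINGSEN, T. (2026). Censored heteroscedastic extremes. arXiv:2608.09736.

BRESLOW, N. and CROWLEY, J. (1974). A large sample study of the life table and product limit estimates under random censorship. *Ann. Statist.* **2** 437–453.

BRETAGNOLLE, J. and MASSART, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.* **17** 239–256.

BURKE, M. D., CSÖRGŐ, S. and HORVÁTH, L. (1981). Strong approximations of some biometric estimates under random censorship. *Z. Wahrsch. Verw. Gebiete* **56** 87–112. Correction and improvement (1988), *Probab. Theory Related Fields* **79** 51–57.

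CASTELLE, N. and LAURENT-BONVALOT, F. (1998). Strong approximations of bivariate uniform empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **34** 425–480.

CHEN, K. and YING, Z. (1996). A counterexample to a conjecture concerning the Hall–Wellner band. *Ann. Statist.* **24** 641–646.

CSÁKI, E. (1977). The law of the iterated logarithm for normalized empirical distribution function. *Z. Wahrsch. Verw. Gebiete* **38** 147–167.

CSÖRGŐ, S. (1996). Universal Gaussian approximations under random censorship. *Ann. Statist.* **24** 2744–2778.

DE LA PEÑA, V. H., KLASS, M. J. and LAI, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32** 1902–1933.

DE ROOS, D. and JACOBS, T. (2026). Test martingales for right-censored data. arXiv:2612.12826.

DOOB, J. L. (1949). Heuristic approach to the Kolmogorov–Smirnov theorems. *Ann. Math. Statist.* **20** 393–403.

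FAN, X., GRAMA, I. and LIU, Q. (2015). Exponential inequalities for martingales with applications. *Electron. J. Probab.* **20**, no. 1, 1–22.

GILL, R. D. (1980). *Censoring and Stochastic Integrals.* Math. Centre Tracts **124**. Math. Centrum, Amsterdam.

GILL, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* **11** 49–58.

GINÉ, E. and GUILLOU, A. (1999). Laws of the iterated logarithm for censored data. *Ann. Probab.* **27** 2042–2067.

GU, M. G. and LAI, T. L. (1990). Functional laws of the iterated logarithm for the product-limit estimator of a distribution function under random censorship or truncation. *Ann. Probab.* **18** 160–189.

HALL, W. J. and WELLNER, J. A. (1980). Confidence bands for a survival curve from censored data. *Biometrika* **67** 133–143.

KALLENBERG, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer, New York.

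KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent rv's and the sample df. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

KONING, A. J. (1994). Approximation of the basic martingale. *Ann. Statist.* **22** 565–579.

MAJOR, P. and REJTŐ, L. (1988). Strong embedding of the estimator of the distribution function under random censorship. *Ann. Statist.* **16** 1113–1132.

MASON, D. M. (1985). The asymptotic distribution of generalized Rényi statistics. *Acta Sci. Math. (Szeged)* **48** 315–323.

STUTE, W. (1994a). $U$-statistic processes: a martingale approach. *Ann. Probab.* **22** 1725–1744.

STUTE, W. (1994b). Strong and weak representations of cumulative hazard function and Kaplan–Meier estimators on increasing sets. *J. Statist. Plann. Inference* **42** 315–329.

VILLE, J. (1939). *Étude critique de la notion de collectif.* Gauthier-Villars, Paris.

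WELLNER, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* **45** 73–88.
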